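# On the Twin Adaptive LASSO with Weak Cointegrated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Shi and Gao (2022) show that two rounds of adaptive LASSO, the *twin adaptive LASSO* (TAlasso), select the true model in predictive regressions with mixed roots. They allow local-to-zero coefficients only on predictors that are not cointegrated. We determine exactly how far this restriction can be relaxed. We take a fixed number of predictors, coefficients of orders $n^{-\delta}$ with $0\le\delta<1$, standard limits for the sample moments, a bounded-density condition on the errors, and TAlasso with exponent one and a slowly diverging penalty. TAlasso is then selection consistent if and only if no cointegrated predictor has a coefficient of exact order $n^{-1/2}$ and those with smaller coefficients satisfy a majority condition. Consistency can thus be lost and regained as the signal weakens. At order $n^{-1/2}$, for almost all coefficients and provided that some cointegrated predictor is inactive, no choice of penalties, exponents $\gamma\ge1$ or number of rounds repairs the failure. In contrast, best subset selection is consistent whenever the true model is the unique sparsest one modulo cointegration. When it is not, and the errors are Gaussian and exogenous, no method is consistent at both the true model and its rival.

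## 1 Introduction

Two features are typical of stock return regressions. First, coefficients on persistent predictors are small. A unit root predictor is of order $\sqrt n$, so its contribution to a bounded return is balanced when its coefficient is of order $n^{-1/2}$. Second, persistent predictors are often cointegrated. Valuation ratios share common trends, and every unit root predictor is cointegrated with its own lag.

Lee, Shi and Gao (2022, henceforth LSG) treat both features. They find that the adaptive LASSO (Alasso) may retain inactive cointegrated predictors, and that a second round removes them. In their theory, however, the two features never meet in the same predictor. Cointegrated predictors have fixed coefficients, and local-to-zero coefficients are reserved for the others. A researcher who does not know the cointegrating relations cannot check this separation. It fails in one of LSG's own simulation designs.

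This paper asks how much of the separation is needed. Without it, the first round can make an irreversible mistake: it may replace an active predictor by inactive ones that carry the same trend. We characterize when this happens.

1. **The exact domain of TAlasso.** Under Assumptions 1 and 2 below, with exponent one and the penalty rates in (4), Theorem 2 gives a necessary and sufficient condition for selection consistency. If every nonzero coefficient is fixed or of order $n^{-1/2}$, the condition is LSG's separation itself. For coefficients smaller than $n^{-1/2}$, the separation can be replaced by a majority condition.

2. **A lower bound for all tuning.** Suppose a cointegrated predictor has a coefficient of order $n^{-1/2}$ and another is inactive. For almost all coefficients, Theorem 3 exhibits an event of nonvanishing probability on which *every* sequence of Alasso rounds with exponents $\gamma\ge1$ fails. This holds even if the tuning is chosen with knowledge of the truth.

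3. **The distance to the best possible.** Theorem 4 shows that best subset selection succeeds whenever the true model has no equally sparse rival. With exogenous Gaussian errors, it also bounds the error of every method when there is one. In generic systems of cointegration rank at least two, with few active predictors, TAlasso needs coefficients larger than $n^{-1/2}$. Best subset selection handles $n^{-\delta}$ for every $\delta<1$.

The difficulty is not the familiar one of coefficients too small for any consistent selector to detect. In the three-predictor example of Section 2, best subset selection is always consistent. TAlasso is consistent for $\delta<1/2$ and for $\delta>1/2$, but at $\delta=1/2$ its limiting error probability can reach 24%.

**Literature Review.** Alasso is due to Zou (2006). Pötscher and Schneider (2009) and Amann and Schneider (2023) study it under moving parameters, and we use an inequality from the latter. Qian and Yang (2013) document its poor performance under collinearity. The closest work to ours, after LSG, is Reichold and Schneider (2026). They give a moving-parameter theory of Alasso with local-to-unity regressors, exclude cointegration among the regressors, and leave the extension to TAlasso open (their footnote 1). Mei and Shi (2024) show that the standardized LASSO is inconsistent under cointegration. Chen, Liao, Mei and Shi (2026) obtain an oracle property for folded concave penalties under a beta-min condition. Gao, Mei, Shi and Zhou (2027) survey the area.

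Several of our tools have a history. Knight and Fu (2000) find that in nearly singular designs the limit of the LASSO is a minimization over a null space. Our function $\kappa$ is a randomly weighted form of the null space criterion for basis pursuit (Donoho and Huo, 2001; Gribonval and Nielsen, 2003; Tardivel and Bogdan, 2022). Uniqueness of sparsest representations is studied by Donoho and Elad (2003). The idea of summing the first-order conditions along a cointegrating vector is LSG's.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\Phi$ is the standard normal distribution function, and $\mathbb R^S$ is the space of vectors in $\mathbb R^p$ that vanish outside $S$. We write $A\lesssim B$ if $A\le O_p(1)B$, and $A\asymp B$ if also $B\lesssim A$. "With probability approaching one" is shortened to wpa1.

Section 2 illustrates the results with a single cointegrating relation. Section 3 treats general mixed roots, and Section 4 compares TAlasso with the best possible selector. All proofs are in the Appendix.

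## 2 Adaptive LASSO with One Cointegrating Relation

### 2.1 Model

Let $w_1,\dots,w_{p-1}\in\mathbb R^n$ be standard Gaussian random walks, and let $v$ and $u$ be standard Gaussian white noises, all independent. Put $w_p=v-\sum_{j<p}w_j$, so that the $p$ predictors sum to a stationary series. Let

$$y=n^{-\delta}\sum_{j=1}^k\beta_jw_j+u,\tag{1}$$

where $1\le k\le p-2$, the $\beta_j$ are distinct and positive, and $0\le\delta<1$. The active set is $M=\{1,\dots,k\}$.

### 2.2 Twin Adaptive LASSO

Write $W=(w_1,\dots,w_p)$, and let $\tilde\theta(S)\in\mathbb R^S$ be the OLS estimator that uses the predictors in $S$. A *round* on $S$ computes

$$\hat\theta(S)=\arg\min_{\theta\in\mathbb R^S}\Big\{\tfrac12\|y-W\theta\|^2+\lambda\sum_{j\in S}\frac{|\theta_j|}{|\tilde\theta_j(S)|^{\gamma}}\Big\}\tag{2}$$

and returns the support of $\hat\theta(S)$. A coordinate whose OLS estimate is zero is set to zero. Alasso, $\hat\theta^{A}$, is one round on all predictors and has support $\widehat M^{A}$. TAlasso, $\hat\theta^{TA}$, is a second round on $\widehat M^{A}$ and has support $\widehat M^{TA}$. Except in Theorem 3, we use $\gamma=1$, as LSG recommend, and $\lambda=\lambda_n$ in both rounds.

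For comparison, $\widehat M^{B}$ minimizes the criterion $\|y-W\tilde\theta(S)\|^2+|S|\log n$ of Schwarz (1978) over all subsets $S$.

**Proposition 1.** *In model (1), let $\lambda_n\to\infty$ more slowly than every power of $n$, and let $\zeta\sim N(0,1)$. Then $P(\widehat M^{B}=M)\to1$ for every $\delta$, while*

$$P(\widehat M^{TA}=M)\to\begin{cases}1&\text{if }\delta<1/2,\\[2pt] P\Big(\sum_{j\le k}\dfrac1{|\beta_j+\zeta|}<\dfrac{p-k}{|\zeta|}\Big)<1&\text{if }\delta=1/2,\\[4pt] 1&\text{if }\delta>1/2\text{ and }2k<p,\\ 0&\text{if }\delta>1/2\text{ and }2k>p.\end{cases}$$

The intuition is as follows. OLS adds almost the same error $\zeta/\sqrt n$ to every coefficient. Shifting all coefficients by a common amount hardly changes the fit, so the penalty decides the shift. The first round therefore subtracts a weighted median of the coefficients.

When $\delta>1/2$, the weights are nearly equal, and the median is zero if most predictors are inactive. When $\delta=1/2$, the OLS error can cancel a true coefficient. That predictor then receives a dominant weight and is removed.

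For $p=3$ and $k=1$, the limiting error probability at $\delta=1/2$ is $\Phi(2\beta_1)-\Phi(2\beta_1/3)$. Its maximum is about $0.24$, at $\beta_1\approx0.79$.

## 3 Adaptive LASSO with Mixed Roots

### 3.1 Model

Let $y=W\theta_n+u$, where $W$ is $n\times p$ with full column rank and $p$ is fixed. The *cointegrating space* $\mathcal N\subseteq\mathbb R^p$ consists of the vectors $\psi$ for which $W\psi$ is stationary. Formally, it is the subspace in the following assumption, where the columns of $Q_0$ and $Q_1$ are orthonormal bases of $\mathcal N$ and $\mathcal N^\perp$.

**Assumption 1.**

(a) $n^{-1}Q_0'W'WQ_0\to_p\Sigma$, a nonrandom positive definite matrix, and $Q_0'W'WQ_1=O_p(n)$. The matrix $n^{-2}Q_1'W'WQ_1$ and its inverse are $O_p(1)$.

(b) $Q_1'W'u=O_p(n)$, and $n^{-1/2}Q_0'W'u$ converges in distribution to a centered nondegenerate normal vector.

**Assumption 2.** Conditionally on $W$, the vector $\eta_n=(W'W)^{-1/2}W'u$ has a density bounded by a constant that does not depend on $n$.

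**Remark 1.** Assumption 1 lists the standard limits for stationary, local unit root and cointegrated predictors, on which Theorem 2 of LSG rests. Assumption 2 is additional. It holds whenever $u=u_1+u_2$, where $u_2\sim N(0,\sigma^2I_n)$ is independent of $(W,u_1)$ and $\sigma>0$. Serial correlation and endogeneity may enter through $u_1$.

The coefficients are

$$\theta_n=\sum_{\delta\in\mathcal D}n^{-\delta}\beta^{(\delta)},\tag{3}$$

where $\mathcal D\subset[0,1)$ is finite, $\beta^{(\delta)}\in\mathbb R^p$ is fixed, and $\beta^{(\delta)}=0$ for $\delta\notin\mathcal D$. Let $M$ be the support of $\theta_n$ for large $n$. For $j\in M$, let $\beta_jn^{-\delta_j}$ be the leading term of $\theta_{jn}$, and put $s_j=\operatorname{sgn}\beta_j$.

Let $\mathcal C=\{j:\psi_j\ne0\text{ for some }\psi\in\mathcal N\}$. We call these predictors *cointegrated*, a term that here includes the stationary ones. An active cointegrated predictor is *weak* if $\delta_j\ge1/2$. Define

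$$F=\{j\in M:j\text{ is not weak}\},\qquad H=\mathcal C\setminus F.$$

Thus $H$ consists of the weak predictors and the inactive cointegrated predictors.

We call $\lambda_n$ *admissible* if $\lambda_n\to\infty$ and

$$\lambda_n=o(\sqrt n),\qquad\lambda_n=o(n^{1-\delta_j})\ \ (j\in M),\qquad\lambda_n=o(n^{1/2-\delta_j})\ \ (j\in F\cap\mathcal C).\tag{4}$$

In LSG's model, $\delta_j=0$ for every active cointegrated predictor, and (4) is their rate condition for $\gamma=1$. The choice $\lambda_n=\log\log n$ is always admissible.

### 3.2 OLS

Write $\tilde\theta$ for OLS on all predictors. By Lemma 1 in the Appendix,

$$\tilde\theta=\theta_n+Z_n/\sqrt n+O_p(1/n),\qquad Z_n\in\mathcal N,\qquad Z_n\Rightarrow Z,$$

where $Z$ is centered normal and nondegenerate on $\mathcal N$. With $b=\beta^{(1/2)}$, it follows that

$$Y_n:=\sqrt n\,\tilde\theta_H\Rightarrow Y:=b_H+Z_H .$$

The first-round weights on $H$ therefore remain random in the limit.

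### 3.3 Adaptive LASSO

For $j\in H$, let $\ell_j(\psi)=s_j\psi_j$ if $j$ is active, and $\ell_j(\psi)=|\psi_j|$ otherwise. This is the rate at which $|\theta_j|$ changes when the true coefficient moves in the direction $\psi$. For $t\in\mathbb R^H$ with nonzero entries, define

$$D(t,\psi)=\sum_{j\in H}\frac{\ell_j(\psi)}{|t_j|},\qquad\kappa(t)=\min\{D(t,\psi):\psi\in\mathcal N,\ \|\psi_H\|=1\}.$$

We set $\kappa=\infty$ if $H$ is empty. The inequality $\kappa(Y)>0$ says that every cointegrating direction involving $H$ raises the limiting penalty.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $\gamma=1$, and $\lambda_n$ is admissible.*

*(a) The probability that the first round retains all active predictors satisfies*

$$P(\kappa(Y)>0)\le\liminf_nP(M\subseteq\widehat M^{A})\le\limsup_nP(M\subseteq\widehat M^{A})\le P(\kappa(Y)\ge0).$$

*The outer bounds coincide if no weak predictor has $\delta_j>1/2$.*

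*(b) $P(\widehat M^{TA}=M)-P(M\subseteq\widehat M^{A})\to0$. On the event $\widehat M^{TA}=M$, we have $\|W(\hat\theta^{TA}-\tilde\theta(M))\|=o_p(1)$.*

By part (b), the first round decides the outcome. When selection is correct, TAlasso is asymptotically equivalent to OLS on the true active set, which is what we mean by the oracle.

### 3.4 Twin Adaptive LASSO

Partition $H$ into *blocks*, placing $j$ and $l$ together if $\psi_l=c\psi_j$ for some constant $c$ and all $\psi\in\mathcal N$. The predictors in a block enter every cointegrating relation together and in fixed proportions. (In matroid language, they are in series; see Oxley, 2011.) The *vote* of a block $B$ on a direction $\psi$ is

$$V_B(\psi)=\sum_{j\in B}\operatorname{sgn}\ell_j(\psi).$$

It counts the coefficients in $B$ that $\psi$ moves away from zero, minus those that it moves toward zero.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\gamma=1$, and $\lambda_n$ is admissible. Then $P(\widehat M^{TA}=M)\to1$ if and only if both of the following hold:*

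*(i) No active cointegrated predictor has $\delta_j=1/2$.*

*(ii) For every $\psi\in\mathcal N$ with $\psi_H\ne0$, all votes $V_B(\psi)$ are nonnegative and at least one is positive.*

*If either condition fails, then $\liminf_nP(M\not\subseteq\widehat M^{A})>0$.*

**Remark 2.** Condition (ii) holds if inactive predictors outnumber weak ones in every block. In particular, both conditions hold when no predictor is weak, which gives LSG's selection consistency under our assumptions. If every $\delta_j$ is $0$ or $1/2$, the theorem says that their separation is also necessary.

**Remark 3.** The proof must show that a cointegrating relation involving $H$ does not survive the first round together with $M$. Summing the first-order conditions along the relation does not suffice, because for $\gamma=1$ the leading penalty terms can cancel identically. This already occurs for an inactive cointegrated pair. Assumption 2 is used to handle this case.

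### 3.5 Other Tuning Parameters and Further Rounds

One might hope to repair a violation of (i) by changing $\lambda$ or $\gamma$, or by running more rounds. Call $j,l\in H$ *linked* if, for some constant $c$, we have $b_l=cb_j$ and $\psi_l=c\psi_j$ for all $\psi\in\mathcal N$.

**Theorem 3.** *Suppose that Assumption 1 holds and some cointegrated predictor is inactive. Suppose that some weak predictor $j$ has $\delta_j=1/2$ and is linked to no other predictor. Then there are events $E_n$, with $\liminf_nP(E_n)>0$, on which no finite sequence of rounds (2) returns $M$. Here the first round uses all predictors, each later round uses the output of the preceding one, and each round may have its own $\lambda>0$ and $\gamma\ge1$.*

The events do not depend on the tuning. The theorem therefore covers cross validation, information criteria, and choices that use the true model. The condition on links holds if $j$ is the only predictor of order $n^{-1/2}$ in its block. It also holds for Lebesgue-almost all values of the coefficients $\{\beta_l:\delta_l=1/2\}$.

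## 4 Best Subset Selection with Mixed Roots

We now ask which failures are unavoidable. Say that a set $S$ *represents* $\theta_n$ if

$$\beta^{(\delta)}\in\mathbb R^S\ \ (\delta<1/2),\qquad\beta^{(\delta)}\in\mathbb R^S+\mathcal N\ \ (\delta\ge1/2).$$

A *rival* is a representing set $S\ne M$ with $|S|\le|M|$. For $\psi,\varphi\in\mathcal N$, put $\langle\psi,\varphi\rangle=\psi'Q_0\Sigma Q_0'\varphi$.

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(a) The set $\widehat M^{B}$ is wpa1 a representing set of smallest size. In particular, $P(\widehat M^{B}=M)\to1$ if there is no rival.*

*(b) Let $u\sim N(0,\sigma_u^2I_n)$ be independent of $W$, and let $S$ be a rival. For $\delta\ge1/2$, choose $\psi^{(\delta)}\in\mathcal N$ with $\beta^{(\delta)}+\psi^{(\delta)}\in\mathbb R^S$, taking $\psi^{(\delta)}=0$ for $\delta\notin\mathcal D$. Let $M^\dagger$ be the support, for large $n$, of $\theta_n^\dagger=\theta_n+\sum_{\delta\ge1/2}n^{-\delta}\psi^{(\delta)}$. Then every selector $\widehat M$ satisfies*

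$$\liminf_n\Big\{P_{\theta_n}(\widehat M\ne M)+P_{\theta_n^\dagger}(\widehat M\ne M^\dagger)\Big\}\ge2\Phi\Big(-\frac{\langle\psi^{(1/2)},\psi^{(1/2)}\rangle^{1/2}}{2\sigma_u}\Big).$$

For generic cointegrating spaces, Theorems 2 and 4 give different signal thresholds.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $r=\dim\mathcal N\ge2$, every $r\times r$ minor of $Q_0$ is nonzero, and $2|M|\le p-r$. TAlasso with $\gamma=1$ and admissible $\lambda_n$ is selection consistent if and only if $\delta_j<1/2$ for all $j\in M$. Best subset selection is consistent for all $\delta_j<1$.*

**Example 1 (Lag selection).** Let the predictors be $p\ge2$ consecutive lags of a standard Gaussian random walk, and let $u$ be an independent standard Gaussian white noise. Only lag $k$ is active, with coefficient $\beta/\sqrt n$ and $\beta>0$. With $\gamma=1$ and admissible $\lambda_n$,

$$P(\widehat M^{TA}=M)\to P\Big(|\beta+Z_k|>\max_{j\ne k}|Z_j|\Big),\qquad Z_j=\nu_j-\nu_{j-1},\tag{5}$$

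where $\nu_0=\nu_p=0$ and $\nu_1,\dots,\nu_{p-1}$ are independent $N(0,1)$.

For $p=2$, the limiting error probability is $\Phi(-\beta/2)$ at either lag. This attains the bound of Theorem 4(b), so no method has a smaller sum of errors. As $p$ grows with $\beta$ fixed, however, the limit in (5) tends to zero. Best subset selection instead satisfies, for every $p$,

$$\limsup_nP(\widehat M^{B}\ne M)\le2\sum_{l\ge1}\Phi(-\beta\sqrt l/2),\tag{6}$$

which is small for large $\beta$.

**Remark 4.** In DGP 4 of LSG, two persistent predictors have coefficients of order $n^{-1/2}$, and their own lags are inactive candidates. The reported share of active predictors retained by TAlasso is 0.930 at $n=400$ and 0.936 at $n=800$. In DGP 2, which has no lags, the shares are 0.976 and 0.995. Example 1 suggests an explanation, although we do not derive the limit for the dynamics of DGP 4.

## 5 Conclusion

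For TAlasso with exponent one, under Assumptions 1 and 2, we have found the exact set of coefficient sequences (3) on which selection is consistent. At the balanced rate $n^{-1/2}$, LSG's model cannot be enlarged. Under the conditions of Theorem 3, neither tuning nor iteration enlarges it. Below that rate, a majority condition takes the place of their restriction. Best subset selection, which is feasible with a dozen predictors, needs only the absence of a rival.

We have not classified exponents $\gamma\ne1$ when the weak coefficients are smaller than $n^{-1/2}$, and all results keep $p$ fixed.

## Appendix A: Technical Appendix

Unless stated otherwise, $\gamma=1$ and $\lambda=\lambda_n$ is admissible. There are finitely many sets $S$ and sign patterns, so a statement that holds wpa1 for each holds for all simultaneously. A stochastic order "on an event" refers to the quantity multiplied by the indicator of that event.

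### A.1 Preliminaries

Decompose $d\in\mathbb R^p$ as $d^0+d^1$, with $d^0\in\mathcal N$ and $d^1\in\mathcal N^\perp$. Let $G_S=W_S'W_S$. For $j\in S$, put

$$a_j(S)=\min\{\|Wd\|:d\in\mathbb R^S,\ d_j=1\},$$

and write $a_j$ when $S=\{1,\dots,p\}$. Then $a_j(S)\ge a_j$ and $(G_S^{-1})_{jj}=a_j(S)^{-2}$. Also, $|d_j|\le\|Wd\|/a_j(S)$ for $d\in\mathbb R^S$. If $S\supseteq M$, then $\|W(\tilde\theta(S)-\theta_n)\|\le\|\eta_n\|$ and

$$\tilde\theta_j(S)=\theta_{jn}+h_j(S)'\eta_n/a_j(S),\tag{A.1}$$

where $h_j(S)$ is a unit vector that depends only on $W$.

Let $\Gamma_n=Q_0(n^{-1}Q_0'W'WQ_0)^{-1}Q_0'$. Its columns outside $\mathcal C$ vanish, and $\Gamma_n\to_p\Gamma=Q_0\Sigma^{-1}Q_0'$. Assumption 1(a) gives, uniformly in $d$,

$$d^0=n^{-1}\Gamma_nW'Wd+O_p(\|d^1\|).\tag{A.2}$$

Define $Z_n=\Gamma_nW'u/\sqrt n$. By Assumption 1, $Z_n\Rightarrow Z$ as described in Section 3.2. Moreover, $\psi'W'u/\sqrt n=\langle\psi,Z_n\rangle+o_p(\|\psi\|)$ for $\psi\in\mathcal N$.

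**Lemma 1.** *Under Assumption 1:*

*(a) $\|Wd\|\asymp\sqrt n\|d^0\|+n\|d^1\|$ uniformly in $d$, and $\|\eta_n\|=O_p(1)$.*

*(b) $a_j(S)\asymp\sqrt n$ if some $\psi\in\mathcal N\cap\mathbb R^S$ has $\psi_j\ne0$. Otherwise $a_j(S)\asymp n$.*

*(c) If $S\supseteq M\cup\mathcal C$, then $\tilde\theta(S)=\theta_n+Z_n/\sqrt n+O_p(1/n)$.*

**Proof.** (a) The Gram matrix of $(WQ_0/\sqrt n,\,WQ_1/n)$ has off-diagonal block $O_p(n^{-1/2})$. Hence it and its inverse are $O_p(1)$. The inner products of these columns with $u$ are also $O_p(1)$.

(b) By (a), $\sqrt n\lesssim a_j(S)\lesssim n$. In the first case, take $d=\psi/\psi_j$. In the second, the functional $d\mapsto d_j$ on $\mathbb R^S$ vanishes on the kernel of $d\mapsto d^1$. Thus $|d_j|\le C\|d^1\|$ for a constant $C$, and (a) applies.

(c) For $d=\tilde\theta(S)-\theta_n$, part (a) gives $d^1=O_p(1/n)$. The vectors $W'Wd$ and $W'u$ agree on $S\supseteq\mathcal C$. Apply (A.2). ∎

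For a round on $S$, write $\omega_j=\lambda|\tilde\theta_j(S)|^{-\gamma}$ and $g=W'(y-W\hat\theta(S))$. The first-order conditions are $|g_j|\le\omega_j$ for $j\in S$, with $g_j=\omega_j\operatorname{sgn}\hat\theta_j(S)$ on the support. Put $d=\tilde\theta(S)-\hat\theta(S)$. Since $g$ agrees with $W'Wd$ on $S$ and $g'\hat\theta(S)\ge0$, for any $\gamma$ we have

$$\|Wd\|^2=g'd\le\sum_{j\in S}|g_j\tilde\theta_j(S)|.\tag{A.3}$$

For $\gamma=1$, the right side is at most $p\lambda$, as in Amann and Schneider (2023).

If the support is $T$, with signs $\sigma_k$, the first-order conditions also give

$$\hat\theta_j(S)=\tilde\theta_j(T)-\sum_{k\in T}(G_T^{-1})_{jk}\sigma_k\omega_k\quad(j\in T),\qquad\|W(\hat\theta(S)-\tilde\theta(T))\|\le\sum_{k\in T}\frac{\omega_k}{a_k(T)}.\tag{A.4}$$

**Lemma 2.** *Consider a round on a fixed $S\supseteq M$, and let $j\in S$.*

*(a) If $j$ is inactive and $a_j(S)\asymp n$, then $j$ is removed wpa1.*

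*(b) If $j\in F$, or if $j$ is active and $a_j(S)\asymp n$, then $j$ is retained wpa1 and $\omega_j/a_j(S)=o_p(1)$.*

**Proof.** (a) By (A.1), $\omega_j\gtrsim\lambda n$. By (A.3), $|g_j|\le\|w_j\|\sqrt{p\lambda}\lesssim n\sqrt\lambda$. Hence $|g_j|<\omega_j$ wpa1.

(b) By Lemma 1(b) and (4), $\lambda n^{\delta_j}/a_j(S)=o_p(1)$ in both cases. By (A.1) and (A.3), both $\tilde\theta_j(S)$ and $\hat\theta_j(S)$ are within $O_p(\sqrt\lambda/a_j(S))=o_p(n^{-\delta_j})$ of $\theta_{jn}$. Thus $j$ is retained, and $\omega_j\lesssim\lambda n^{\delta_j}$. ∎

**Lemma 3.** *Let $m_0,\dots,m_q$ be $O_p(1)$ scalars, let $h_0,\dots,h_q$ be unit vectors, and let $c_1,\dots,c_q$ be arbitrary scalars, all functions of $W$, with $q$ fixed. Under Assumptions 1 and 2,*

$$T_n=m_0+h_0'\eta_n-\sum_{k=1}^q\frac{c_k}{|m_k+h_k'\eta_n|}\qquad\text{satisfies}\qquad 1/|T_n|=O_p(1).$$

**Proof.** By tightness, we may restrict to $|m_k|\le K$ and $\|\eta_n\|\le K$. Let $T(x)$ be the expression with $x$ in place of $\eta_n$. By Assumption 2, it suffices to show that the volume of $\{\|x\|\le K:|T(x)|\le\varepsilon\}$ tends to zero with $\varepsilon$, uniformly in the $m_k$, $h_k$ and $c_k$.

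There is a unit vector $e$ with $|h_k'e|\ge c_*$ for all $k$, where $c_*>0$ depends only on $p$ and $q$. Indeed, $q+1$ sufficiently thin bands cannot cover the sphere. Fix a line $x=x_0+\tau e$, and fix one of the $2^q$ ways to replace the absolute values by signs.

Multiply $T$ by $\prod_{k\ge1}(m_k+h_k'x)$, whose modulus on the ball is at most $(2K)^q$. The result is a polynomial in $\tau$ of degree $q+1$. Its leading coefficient is $\prod_{k\ge0}h_k'e$, whatever the $c_k$ are. Therefore $|T|\le\varepsilon$ forces $\tau$ to lie within $(\varepsilon(2K)^q)^{1/(q+1)}/c_*$ of one of its $q+1$ complex roots. Fubini's theorem completes the proof. ∎

Being linked is an equivalence relation on $H$. We call its equivalence classes simply *classes*. Two indices are in the same class exactly when they define the same hyperplane $\{z\in\mathcal N:b_j+z_j=0\}$. Under condition (i) of Theorem 2, $b_H=0$ and the classes are the blocks.

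**Lemma 4.** *Fix $\psi\in\mathcal N$. For $j\in H$, let $\epsilon_j\in\{-1,1\}$ if $\psi_j\ne0$, and $\epsilon_j=0$ otherwise. Put $R(t)=\sum_{j\in H}\epsilon_j|\psi_j/t_j|$, and call the sum of the $\epsilon_j$ over a class its count.*

*(a) If some count is nonzero, then $R(Y)\ne0$ almost surely.*

*(b) If some count is negative, then $P(R(Y)<0)>0$.*

**Proof.** The ratio $|\psi_j|/|b_j+z_j|$ is the same for all members of a class. Thus $R(b_H+z_H)$ is the sum over classes of the count times this ratio. Each class's hyperplane contains a point $z_0$ that lies on none of the others.

For (a), on each region cut out by the hyperplanes, $R$ agrees with a rational function of $z$. That function has a pole at such a point $z_0$, so it is not identically zero and vanishes only on a null set. For (b), $R\to-\infty$ as $z\to z_0$, and $Z$ has a positive density on $\mathcal N$. ∎

### A.2 Proofs in Section 3

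Until the proof of Theorem 3, $g$ and $\omega$ refer to the first round unless stated otherwise. Put $\Delta=\hat\theta^A-\theta_n$. Lemma 2 gives $F\subseteq\widehat M^A\subseteq F\cup H$ wpa1. By (A.3) and Lemma 1(a),

$$\|\Delta^1\|\lesssim\sqrt\lambda/n.\tag{A.5}$$

By (4), this bound is $o(n^{-1/2})$, and it is $o(n^{-\delta_j})$ for every $j\in M$.

For $j\in H$ we have $\omega_j=\lambda\sqrt n/|Y_{jn}|\asymp\lambda\sqrt n$. For $j\in F\cap\mathcal C$, Lemma 2(b) gives $\omega_j=o_p(\sqrt n)$. Also, (A.3) gives $|\psi'g|\lesssim\sqrt{n\lambda}\,\|\psi\|$ for $\psi\in\mathcal N$. Hence, uniformly in $\psi\in\mathcal N$,

$$\sum_{j\in H}\psi_jg_j=\psi'g+o_p(\sqrt n)\|\psi\|=o_p(\lambda\sqrt n)\|\psi\|.\tag{A.6}$$

Call $S$ *clean* if $M\subseteq S\subseteq F\cup H$ and every $\psi\in\mathcal N\cap\mathbb R^S$ vanishes on $H$. For a clean $S$, Lemma 1(b) gives $a_j(S)\asymp n$ for all $j\in S\cap H$.

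**Lemma 5.** $P(M\subseteq\widehat M^A\text{ and }\widehat M^A\text{ is not clean})\to0$.

**Proof.** Fix a set $S$ with $M\subseteq S\subseteq F\cup H$ that is not clean. Choose $\psi\in\mathcal N\cap\mathbb R^S$ with $\psi_H\ne0$. Let $E$ be the event that $\hat\theta^A$ has support $S$ and a given sign vector $\sigma$. We show that $P(E)\to0$.

Define $R$ as in Lemma 4, with $\epsilon_j=\sigma_j\operatorname{sgn}\psi_j$ on $S\cap H$. On $E$, (A.6) gives $R(Y_n)=o_p(1)$. If some count is nonzero, then $R(Y_n)\Rightarrow R(Y)$, which is almost surely nonzero. Hence $P(E)\to0$.

Otherwise, there are linked indices $j,l$ with $\epsilon_l=-\epsilon_j\ne0$. Let $c$ be their constant of proportionality. Since $\Delta^0_l=c\Delta^0_j$ and $b_l=cb_j$, (A.5) gives

$$\hat\theta^A_l-c\hat\theta^A_j=(\theta_{ln}-c\theta_{jn})+(\Delta^1_l-c\Delta^1_j)=o_p(n^{-1/2}).$$

On $E$, the terms $\hat\theta_l^A$ and $-c\hat\theta_j^A$ have the same sign, so $\hat\theta_j^A=o_p(n^{-1/2})$. Since $\psi_j\ne0$, we have $a_j(S)\asymp\sqrt n$. Thus $a_j(S)\hat\theta^A_j=o_p(1)$ on $E$.

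Now multiply the first identity in (A.4), for the first round and with $T=S$, by $a_j(S)$. By the Cauchy–Schwarz inequality, $a_j(S)|(G_S^{-1})_{jk}|\le1/a_k$. By Lemma 2(b), the terms with $k\in F$ are therefore $o_p(1)$.

Substitute (A.1) for $\tilde\theta_j(S)$ and for the OLS estimates in $\omega_k$, $k\in S\cap H$. On $E$ we obtain

$$a_j(S)\hat\theta_j^A=T_n+o_p(1),$$

where $T_n$ has the form in Lemma 3, with $m_0=a_j(S)\theta_{jn}$ and $m_k=a_k\theta_{kn}$. These are $O_p(1)$ because $j,k\in H$. So $T_n=o_p(1)$ on $E$, and Lemma 3 gives $P(E)\to0$. ∎

Let $\mathcal N_1$ be the $\langle\cdot,\cdot\rangle$-orthogonal complement in $\mathcal N$ of $\{\psi\in\mathcal N:\psi_H=0\}$. Every $\psi\in\mathcal N$ agrees on $H$ with a unique element of $\mathcal N_1$. On $\mathcal N_1$, we have $\|\psi\|\le C\|\psi_H\|$.

**Lemma 6.** *(a) For every $\varepsilon>0$, $P(\kappa(Y_n)>\varepsilon,\ M\not\subseteq\widehat M^A)\to0$.*

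*(b) On the event $M\subseteq\widehat M^A$, uniformly over $\psi\in\mathcal N_1$ with $\|\psi_H\|=1$,*

$$\lambda D(Y_n,\psi)\ge\langle\psi,Z_n\rangle+o_p(1).$$

**Proof.** (a) Let $\psi\in\mathcal N_1$ satisfy $\psi_H=\Delta^0_H$. For $j\in H$, the first-order conditions and convexity give

$$g_j\Delta_j\ge\omega_j(|\hat\theta_j^A|-|\theta_{jn}|)\ge\omega_j\ell_j(\Delta).$$

Replacing $\Delta_j$ by $\psi_j$ on both sides costs at most $2\omega_j|\Delta_j^1|$. Sum over $H$, divide by $\lambda\sqrt n$, and use (A.6):

$$\kappa(Y_n)\|\psi_H\|\le D(Y_n,\psi)\le o_p(1)\|\psi_H\|+O_p(\|\Delta^1\|).$$

On $\{\kappa(Y_n)>\varepsilon\}$, this gives $\|\Delta_H\|\lesssim\|\Delta^1\|$. By (A.5), every weak predictor is then retained wpa1. So is every predictor in $F$.

(b) By Lemma 5, we may work on the event $\widehat M^A=S$ for a fixed clean $S$. We have $\omega_k/a_k(S)\lesssim\lambda/\sqrt n\to0$ for $k\in S\cap H$, and $\omega_k/a_k(S)=o_p(1)$ for $k\in F$. So (A.4) gives $\|W\Delta\|=O_p(1)$. Consequently,

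$$\Delta^0=O_p(n^{-1/2}),\qquad\Delta^1=O_p(1/n),\qquad\Delta_H=O_p(1/n).$$

It follows that the $\mathcal N_1$-component of $\Delta^0$ is $O_p(1/n)$. For $\psi$ as in the statement, Assumption 1(a) then yields $\psi'W'W\Delta=o_p(\sqrt n)$. Since $g=W'u-W'W\Delta$,

$$\psi'g/\sqrt n=\langle\psi,Z_n\rangle+o_p(1).$$

The bound on $\Delta_H$ also shows that the weak coefficients have their true signs wpa1. Hence $\psi_jg_j\le\omega_j\ell_j(\psi)$ for all $j\in H$. Sum over $H$ and use the first equality in (A.6). ∎

**Proof of Theorem 1.** (a) If $H$ is empty, the claim follows from Lemma 2. Otherwise, $\kappa$ is continuous away from the coordinate hyperplanes, so $\kappa(Y_n)\Rightarrow\kappa(Y)$. Lemma 6(a) gives the lower bound as $\varepsilon\downarrow0$. Lemma 6(b) gives $\kappa(Y_n)\ge-O_p(1/\lambda)$ on $\{M\subseteq\widehat M^A\}$, and hence the upper bound.

Suppose that no weak predictor has $\delta_j>1/2$. The closed orthants divide $\{\psi_H:\psi\in\mathcal N\}$ into finitely many pointed polyhedral cones, and $D(t,\cdot)$ is linear on each. If $\kappa(t)=0$, then $D(t,\cdot)$ is nonnegative and vanishes at a nonzero point. It therefore vanishes on one of finitely many extreme rays.

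Fix $\psi$ on such a ray and put $\epsilon_j=\operatorname{sgn}\ell_j(\psi)$. Each class consists either of inactive predictors only, or of active predictors only, with $\beta_l=c\beta_j$ and $\psi_l=c\psi_j$. In both cases $\epsilon_j$ is constant on the class, so some count is nonzero. Lemma 4(a) gives $D(Y,\psi)\ne0$ almost surely. Thus $P(\kappa(Y)=0)=0$.

(b) The event $\widehat M^{TA}=M$ implies $M\subseteq\widehat M^A$. Conversely, by Lemma 2, a round on any clean $S$ returns $M$ wpa1. Lemma 5 then gives the first claim. The second follows from (A.4) with $T=M$, since the weights of that round satisfy $\omega_k/a_k(M)\le\omega_k/a_k(S)=o_p(1)$ for $k\in M$. ∎

**Proof of Theorem 2.** Under (i), $b_H=0$. For $z\in\mathcal N$ with nonzero entries on $H$,

$$D(z_H,\psi)=\sum_BV_B(\psi)\,|\psi_{j_B}/z_{j_B}|,\tag{A.7}$$

where $j_B$ is any member of $B$. If (ii) also holds, then $\kappa(Y)>0$ almost surely, and Theorem 1 gives consistency. For the converse, there are three cases.

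*Case 1: (i) fails at $j$.* Choose $\psi\in\mathcal N$ with $s_j\psi_j<0$. Every $l$ linked to $j$ is active and has $s_l\psi_l<0$, so this class has a negative count. By Lemma 4(b), $P(\kappa(Y)<0)>0$. Apply Theorem 1(a).

*Case 2: (i) holds and some vote is negative.* Lemma 4(b) and Theorem 1(a) apply in the same way.

*Case 3: (i) holds and all votes vanish for some $\psi$ with $\psi_H\ne0$.* We may take $\psi\in\mathcal N_1$ with $\|\psi_H\|=1$. For small $\varepsilon>0$, the open set

$$U=\{z\in\mathcal N:\ \langle\psi,z\rangle>\varepsilon,\text{ and }\psi_jz_j>\varepsilon\text{ for all }j\in H\text{ with }\psi_j\ne0\}$$

contains $\psi$. Work on the event $Z_n\in U$, and let $j\in H$ have $\psi_j\ne0$. Then

$$Y_{jn}=Z_{jn}+\sqrt n\theta_{jn}+O_p(n^{-1/2}),\qquad\sqrt n\theta_{jn}\to0,\qquad\operatorname{sgn}Z_{jn}=\operatorname{sgn}\psi_j.$$

If $\ell_j(\psi)>0$, adding $\sqrt n\theta_{jn}$ to $Z_{jn}$ does not decrease its modulus. If $\ell_j(\psi)<0$, it decreases the modulus for large $n$. In both cases,

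$$\frac{\ell_j(\psi)}{|Y_{jn}|}\le\frac{\ell_j(\psi)}{|Z_{jn}|}+O_p(n^{-1/2}).$$

Summing and using (A.7) gives $\lambda D(Y_n,\psi)\le O_p(\lambda/\sqrt n)=o_p(1)$. If also $M\subseteq\widehat M^A$, then Lemma 6(b) gives $\varepsilon\le o_p(1)$. Therefore $\liminf_nP(M\not\subseteq\widehat M^A)\ge P(Z\in U)>0$. ∎

**Proof of Theorem 3.** All stochastic orders in this proof are uniform in $\lambda>0$ and $\gamma\ge1$.

Since $j$ is linked to no other predictor, there is $z_0\in\mathcal N$ with $b_j+z_{0j}=0$ and $b_l+z_{0l}\ne0$ for all $l\in H\setminus\{j\}$. Choose $m>0$ so that $2m$ is smaller than all these $|b_l+z_{0l}|$, and smaller than $|\beta_l|$ for every $l\notin\mathcal C$ with $\delta_l=1/2$. For a small $\varepsilon<m/2$, work on the event $\|Z_n-z_0\|<\varepsilon$. Its limiting probability is positive.

Fix $S\supseteq M\cup\mathcal C$. By Lemma 1(c), wpa1 we have $\sqrt n|\tilde\theta_j(S)|\le2\varepsilon$, and every other $l\in S$ is of one of two kinds:

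- *large*, meaning $\sqrt n|\tilde\theta_l(S)|\ge m$; this includes every $l\in\mathcal C\setminus\{j\}$;
- *small*, meaning $l\notin\mathcal C$ and $\tilde\theta_l(S)=o_p(n^{-1/2})$.

Consider a round on $S$ that retains $j$ with sign $\sigma$, and let $d=\tilde\theta(S)-\hat\theta(S)$. Then $g_j=\sigma\omega_j$. Since $\gamma\ge1$, every large $l$ satisfies

$$|g_l|\le(2\varepsilon/m)\,\omega_j,\qquad|g_l\tilde\theta_l(S)|\le\omega_j|\tilde\theta_j(S)|.$$

By (A.2), $d=n^{-1}\Gamma_ng+O_p(\|d^1\|)$. We have $\Gamma_{jj}>0$ because $j\in\mathcal C$. For small $\varepsilon$, it follows that $\sigma(\Gamma_ng)_j\ge\Gamma_{jj}\omega_j/2$ wpa1. On the other hand, $\sigma\hat\theta_j(S)>0$ implies $\sigma d_j<2\varepsilon/\sqrt n$. Hence wpa1

$$\omega_j\le C\varepsilon\sqrt n+O_p(n\|d^1\|),\qquad\|d\|\le C\varepsilon/\sqrt n+O_p(\|d^1\|),\tag{A.8}$$

where the constant $C$ is nonrandom and does not depend on $\varepsilon$.

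It remains to bound $d^1$. For small $l$, use $|g_l|\lesssim n\|Wd\|$. Then (A.3) gives

$$\|Wd\|^2\le p\,\omega_j|\tilde\theta_j(S)|+o_p(\sqrt n)\|Wd\|.$$

By (A.8) and Lemma 1(a), $\omega_j\lesssim\sqrt n+\|Wd\|$. So $\|Wd\|^2\le O_p(1)+o_p(\sqrt n)\|Wd\|$. This gives $\|Wd\|=o_p(\sqrt n)$ and $d^1=o_p(n^{-1/2})$.

Choose $\varepsilon$ with $C\varepsilon<m/2$. By (A.8), $\|d\|<m/\sqrt n$ wpa1, so no large predictor is removed. In particular, the round retains all of $\mathcal C$.

Let $E_n$ be the part of $\{\|Z_n-z_0\|<\varepsilon\}$ on which this conclusion holds for all $S\supseteq M\cup\mathcal C$ and all tuning. On $E_n$, a round on a superset of $M\cup\mathcal C$ has two possible outcomes. It may remove an active predictor, which no later round can restore. Otherwise it returns another superset of $M\cup\mathcal C$, which differs from $M$ because $\mathcal C$ contains an inactive predictor. Induction over the rounds completes the proof. ∎

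### A.3 Proofs in Sections 2 and 4

**Proof of Theorem 4.** (a) Let $\rho_S=\min_{\vartheta\in\mathbb R^S}\|W(\theta_n-\vartheta)\|$. The excess of the residual sum of squares of $S$ over that of the full model is $\|W(\tilde\theta-\tilde\theta(S))\|^2$. Its square root differs from $\rho_S$ by at most $\|\eta_n\|=O_p(1)$.

If $S$ represents $\theta_n$, then $\theta_n+\psi_n\in\mathbb R^S$ for some $\psi_n\in\mathcal N$ of order $O(n^{-1/2})$. Lemma 1(a) gives $\rho_S=O_p(1)$.

If $S$ does not represent $\theta_n$, there are two possibilities.

- Some $\delta<1/2$ has $\beta^{(\delta)}\notin\mathbb R^S$. For the smallest such $\delta$, the distance from $\theta_n$ to $\mathbb R^S$ is of order $n^{-\delta}$. Hence $\rho_S\gtrsim n^{1/2-\delta}$.
- Some $\delta$ has $\beta^{(\delta)}\notin\mathbb R^S+\mathcal N$. For the smallest such $\delta$, the distance from $\theta_n$ to $\mathbb R^S+\mathcal N$ is of order $n^{-\delta}$. Hence $\rho_S\gtrsim n^{1-\delta}$.

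In either case $\rho_S^2/\log n\to_p\infty$. The criterion therefore selects a representing set, and its penalty selects one of smallest size.

(b) Since $M^\dagger\subseteq S$, $|S|\le|M|$ and $S\ne M$, we have $M^\dagger\ne M$. Given $W$, the two laws of $y$ are normal with covariance $\sigma_u^2I_n$, and their means are at distance $\|W(\theta_n^\dagger-\theta_n)\|$. By the Neyman–Pearson lemma, the conditional error probabilities sum to at least $2\Phi(-\|W(\theta_n^\dagger-\theta_n)\|/(2\sigma_u))$. The squared distance converges in probability to $\langle\psi^{(1/2)},\psi^{(1/2)}\rangle$. Take expectations. ∎

**Proof of Proposition 1.** Assumptions 1 and 2 hold, with $\mathcal N$ spanned by $\mathbf 1=(1,\dots,1)'$ and $Z=\zeta\mathbf 1$. If $\delta<1/2$, no predictor is weak and Theorem 2 applies.

If $\delta\ge1/2$, then $H=\{1,\dots,p\}$ and $D(Y,\mathbf 1)>0$, while

$$D(Y,-\mathbf 1)=\frac{p-k}{|\zeta|}-\sum_{j\le k}\frac1{|b_j+\zeta|}.$$

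Here $b_j=\beta_j$ if $\delta=1/2$, and $b_j=0$ otherwise. Theorem 1 gives the stated limits. When $\delta=1/2$, the expression is negative for $\zeta$ near $-\beta_1$, so the limit is below one.

Finally, adding a nonzero multiple of $\mathbf 1$ to the coefficient vector leaves at least $p-1>k$ nonzero entries, because the $\beta_j$ are distinct. So there is no rival, and Theorem 4(a) applies. ∎

**Proof of Corollary 1.** Any two rows of $Q_0$ are linearly independent. Thus every predictor is cointegrated and every block is a singleton. A weak predictor either violates (i) or casts the vote $-1$ on some $\psi$. Without weak predictors, both conditions hold. Theorem 2 gives the first claim.

A nonzero vector in $\mathcal N$ has at least $p-r+1$ nonzero entries. If $S$ were a rival, each $\psi^{(\delta)}$ would be supported on $M\cup S$, which has at most $p-r$ elements. Each would therefore vanish. This forces $M\subseteq S$, and so $S=M$, a contradiction. Apply Theorem 4(a). ∎

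**Proof of the claims in Example 1.** Assumptions 1 and 2 hold with $\mathcal N=\{\psi:\sum_j\psi_j=0\}$. For $\psi\in\mathcal N$, the series $W\psi$ combines $p-1$ lags of the white noise increment, with the partial sums of $\psi$ as coefficients. Hence the first $p-1$ partial sums of $Z$ are independent $N(0,1)$.

Subject to $\psi_k=-1$, the minimum of $D(Y,\psi)$ is $1/\max_{j\ne k}|Y_j|-1/|Y_k|$. Nonzero directions with $\psi_k\ge0$ give $D>0$. Theorem 1 now yields (5).

For $p=2$, the event in (5) has probability $P(|\beta+\nu_1|>|\nu_1|)=\Phi(\beta/2)$. The rival direction $\psi=\pm\beta(1,-1)'$ has $\langle\psi,\psi\rangle=\beta^2$, so the bound in Theorem 4(b) is attained. As $p\to\infty$, $\max_{j\ne k}|Z_j|\to_p\infty$, while $Z_k$ has variance at most two. Thus the limit in (5) tends to zero.

For (6), Theorem 4(a) shows that $\widehat M^B$ is a singleton wpa1. Let $f=\beta(w_k-w_j)/\sqrt n$ and $l=|j-k|$. The projection of $f$ on $w_j$ has norm $o_p(1)$. The projections of $u$ on $w_j$ and on $w_k$ have squared norms that differ by $o_p(1)$. Hence the residual sum of squares of $\{j\}$ exceeds that of $\{k\}$ by

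$$\|f\|^2+2f'u+o_p(1)\Rightarrow N(\beta^2l,\,4\beta^2l).$$

The limit is negative with probability $\Phi(-\beta\sqrt l/2)$. A union bound over $j$ gives (6). ∎
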